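# Generating Minimal Integral Solutions to AND-OR Systems of Monotone Inequalities: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boros, Elbassioni, Gurvich and Khachiyan proved that the minimal integer solutions of a monotone $\vee,\wedge$-formula of bounded $\vee$-degree can be generated in incremental quasi-polynomial time when its atoms are linear, transversal or polymatroid inequalities. Here polymatroid thresholds must be quasi-polynomially bounded, and feasibility must be testable in polynomial time (also at infinite coordinates, if the variables are unbounded). We give a short, self-contained proof. It recovers their bounds on the duality index, needs no outside dualization algorithm, and allows all three types of inequality in the same formula.

## 1 Introduction

Take $m$ inequalities in binary variables,
$$\sum_{j=1}^n a_{ij}x_j\ge t_i,\qquad i=1,\dots,m,$$
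with non-negative coefficients. Lawler, Lenstra and Rinnooy Kan [13] studied how to list the minimal vectors that satisfy all of them, and the minimal vectors that satisfy at least one. By [5], the first problem is solvable in incremental quasi-polynomial time. The second is incrementally polynomial for fixed $m$ and NP-hard in general. Boros, Elbassioni, Gurvich and Khachiyan [4] placed both problems in the following framework.

Let $\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\}$. We say that $x$ is *above* $y$, and $y$ is *below* $x$, if $x\ge y$. Coordinatewise maximum and minimum are written $\vee$ and $\wedge$, the $j$th unit vector is $e_j$, and logarithms are binary. We are given inequalities
$$f_i(x)\ge t_i,\qquad i=1,\dots,m, \tag{1}$$
over $\mathcal C$, each of one of three types.

- **Linear:** $f_i(x)=\sum_j a_{ij}x_j$, where $a_{ij}\ge0$.
- **Transversal:** $f_i(x)=\sum\{w_i(a)\mid a\in\mathcal H_i,\ x\not\le a\}$, where $\mathcal H_i\subseteq\mathcal C$ is finite and nonempty, and the weights $w_i(a)$ are non-negative.
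- **Polymatroid:** $f_i:\mathcal C\to\mathbb Z_+$ is monotone, $f_i(0)=0$, and $f_i(x\vee y)+f_i(x\wedge y)\le f_i(x)+f_i(y)$ for all $x,y$. The threshold $t_i$ is a positive integer.

We are also given a monotone $\vee,\wedge$-formula $\phi$ with atoms (1). A vector is *feasible* if it satisfies $\phi$, and $\mathcal F_\phi$ is the set of minimal feasible vectors. Reading $\wedge$ as addition and $\vee$ as multiplication turns $\phi$ into its *evaluation polynomial* $P_\phi$. The degree $\Delta$ of $P_\phi$ is the *$\vee$-degree* of $\phi$.

We assume that each inequality can be tested in polynomial time, and our running times omit a factor polynomial in the lengths of the input and of the vector produced. Some $c_j$ may be infinite. In that case we also assume that polymatroid inequalities can be tested at vectors with infinite coordinates, where such a vector counts as a solution if it is above a finite solution.

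**Theorem 1.** *Let the inequalities (1) be linear, transversal or polymatroid, in any combination, and let $\mathcal X\subseteq\mathcal F_\phi$ be given. Let $K$ be the largest of $2,n,m,|\mathcal X|$ and the sizes $|\mathcal H_i|$. Let $T$ be the largest of $2$ and the polymatroid thresholds. Under the assumptions above, one can find a member of $\mathcal F_\phi\setminus\mathcal X$, or establish that there is none, in time*
$$K^{O(\Delta\log K\log T)}.$$
*In particular, for bounded $\Delta$, the set $\mathcal F_\phi$ can be generated in incremental quasi-polynomial time in terms of $n$, $m$, $\max_i|\mathcal H_i|$ and $T$.*

Theorems 1, 2 and 3 of [4] are the cases in which all inequalities have the same type. Polynomial time is impossible under the Exponential Time Hypothesis, even for $\Delta=1$, because the problem includes the generation of minimal hypergraph transversals [12].

## 2 Our approach and further results

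The box is finite until the last paragraph of Section 3. For $\mathcal X\subseteq\mathcal C$, let $\mathcal I(\mathcal X)$ consist of the maximal vectors that are above no member of $\mathcal X$. Like [4], we use joint generation [1, 11]: we run through $\mathcal I(\mathcal X)$ until a feasible vector appears. This requires a way to list $\mathcal I(\mathcal X)$ and a bound on the number of its infeasible members.

**Proposition 1.** *Given a set $\mathcal X$ of $k\ge1$ vectors and $\mathcal Y\subseteq\mathcal I(\mathcal X)$, one can find a member of $\mathcal I(\mathcal X)\setminus\mathcal Y$, or establish that there is none, in time $(nk+1)^{O(\log(|\mathcal Y|+2))}$.*

For the bound, put
$$q_i=\begin{cases} nk&\text{if inequality $i$ is linear,}\\ |\mathcal H_i|\,k&\text{if it is transversal,}\\ (nk+1)^{\log t_i}&\text{if it is polymatroid.}\end{cases}\tag{2}$$

**Theorem 2.** *Let the inequalities (1) be of the three types, in any combination, and let $\mathcal X$ consist of $k\ge1$ feasible vectors. The number of infeasible members of $\mathcal I(\mathcal X)$ is at most $P_\phi(q_1,\dots,q_m)$, and also at most $(m\max_iq_i)^\Delta$.*

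*For $k\ge2$, the polymatroid entry of (2) may be replaced by $k^{(\log t_i)/\kappa}$, where $\kappa$ is the positive root of $2^\kappa\big((2n)^{\kappa/\log k}-1\big)=1$.*

The *duality index* of [4] is the maximum of $|\mathcal I(\mathcal X)\cap\mathcal I(\mathcal F_\phi)|$ over $k$-element sets $\mathcal X\subseteq\mathcal F_\phi$. The vectors it counts are infeasible, and $|\mathcal I(\mathcal X)|\le n$ when $k=1$. So Theorem 2 contains Theorems 6 and 7 of [4], without their restriction on mixing types. The finer polymatroid bound is not needed for Theorem 1.

### Labels

Fix $\mathcal X$ with $|\mathcal X|=k\ge1$, and let $y\in\mathcal I(\mathcal X)$. A pair $(x,j)$ with $x\in\mathcal X$ *blocks* $y$ if $x\le y+e_j$. Since $x\not\le y$, this means that
$$x-e_j\le y\qquad\text{and}\qquad x_j=y_j+1.$$
By the maximality of $y$, every $j$ with $y_j<c_j$ occurs in a blocking pair. There is at least one such $j$, because $c\notin\mathcal I(\mathcal X)$.

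For $\mathcal A\subseteq\mathcal X$, call $z\in\mathcal C$ an *$\mathcal A$-label* of $y$ if $z\ge y$ and $z_j=y_j$ for every blocking pair $(x,j)$ with $x\in\mathcal A$. Two facts follow from the definition.

- **(L1)** If $z\ge y$ and $z$ is above no member of $\mathcal A$, then $z$ is an $\mathcal A$-label of $y$.
- **(L2)** If $\mathcal X=\bigcup_i\mathcal A_i$ and $z^i$ is an $\mathcal A_i$-label of $y$ for each $i$, then $y=\bigwedge_i z^i$.

Thus a vector is determined by its labels. Theorem 2 will follow because labels are often shared.

**Proposition 2.** *Let $\mathcal A$ be the set of members of $\mathcal X$ that satisfy inequality $i$. If every member of $\mathcal Y\subseteq\mathcal I(\mathcal X)$ violates inequality $i$, then at least $|\mathcal Y|/q_i$ members of $\mathcal Y$ have a common $\mathcal A$-label.*

### Earlier work

The proof in [4] handles disjunctions in two ways. Polymatroid inequalities are merged into one, to which the bound of [2, 3] is applied. That bound rests on proper mappings of binary trees, a method still used in [9]. Linear and transversal inequalities are encoded as separable functions and treated by a long induction over sub-boxes [4, Lemma 4]. The algorithm then calls the integer version [5] of the Fredman–Khachiyan algorithm [10]. We use none of these results. Our comparisons refer to the report [4]; we have not consulted the text of its journal version.

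Several ideas below are borrowed.

- Thinning a family one inequality at a time comes from [4, Corollary 3].
- Comparing coefficients, as in Lemma 1, is standard for regular functions [8] and underlies the bound $nk$ in [5].
- The averaging step in Lemma 2 goes back to the intersection lemma of [6] and also appears in [4].
- Inequality (3) is the use of submodularity made in [2, 3].
- The tree in Lemma 3 adapts the decomposition of Boros and Makino [7] for hypergraph dualization. Proposition 1 itself is not new.

The simplification comes from the labels. They turn a disjunction into a coordinatewise minimum, so each type of inequality can be treated directly and on its own. They also let one tree supply both the polymatroid bound and the dualization algorithm.

## 3 Main lemmas

The first three subsections prove Proposition 2 for the three types. We drop the index $i$ and write the inequality as $f(x)\ge t$.

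### Linear inequalities

**Lemma 1.** *Let $f(x)=\sum_j a_jx_j$ with $a_j\ge0$, and let $\mathcal A=\{x\in\mathcal X\mid f(x)\ge t\}$. There is a list of at most $nk$ vectors containing an $\mathcal A$-label of every $y\in\mathcal I(\mathcal X)$ with $f(y)<t$.*

**Proof.** Among the pairs $(x,j)$ with $x\in\mathcal A$ that block $y$, choose one with $a_j$ smallest. Then $y\ge x-e_j$. Equality holds in every coordinate $l$ with $a_l\ge a_j$, since otherwise
$$f(y)\ge f(x)-a_j+a_l\ge t.$$
By the choice of $j$, these coordinates include all those blocked by members of $\mathcal A$. So the vector that agrees with $x-e_j$ in these coordinates, and with $c$ in the others, is an $\mathcal A$-label of $y$. It depends only on $(x,j)$.

If there is no pair to choose, then $c$ is an $\mathcal A$-label of $y$. This can happen only when $\mathcal A\ne\mathcal X$, and then $n|\mathcal A|+1\le nk$. □

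The linear case of Proposition 2 follows by the pigeonhole principle.

### Transversal inequalities

**Lemma 2.** *Let $f$ be the transversal function of a set $\mathcal H$ of $h$ vectors with weights $w\geq 0$. Let $\mathcal A,\mathcal Y\subseteq\mathcal C$ be nonempty, with $f(y)<f(x)$ for all $y\in\mathcal Y$ and $x\in\mathcal A$. Then some $z\in\mathcal C$ is above no member of $\mathcal A$ and above at least $|\mathcal Y|/(h|\mathcal A|)$ members of $\mathcal Y$.*

**Proof.** We use induction on $h$. The hypothesis cannot hold for $h=0$.

Write $\mathcal A_a$ and $\mathcal Y_a$ for the members of $\mathcal A$ and $\mathcal Y$ below $a$. The mean of $f$ over $\mathcal Y$ is $\sum_{a\in\mathcal H}w(a)(1-|\mathcal Y_a|/|\mathcal Y|)$, and it is smaller than the mean over $\mathcal A$. Hence some $a\in\mathcal H$ satisfies
$$|\mathcal Y_a|/|\mathcal Y|>|\mathcal A_a|/|\mathcal A|.$$

Suppose that $\mathcal A_a\ne\emptyset$. Deleting $a$ from $\mathcal H$ does not change $f$ on $\mathcal A_a\cup\mathcal Y_a$, so induction gives a vector $z'$ for these two sets. Then $z=z'\wedge a$ is above no member of $\mathcal A$, and it is above at least $|\mathcal Y_a|/((h-1)|\mathcal A_a|)\ge|\mathcal Y|/(h|\mathcal A|)$ members of $\mathcal Y$.

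Suppose that $\mathcal A_a=\emptyset$. If $|\mathcal Y_a|\ge|\mathcal Y|/h$, take $z=a$. Otherwise $|\mathcal Y\setminus\mathcal Y_a|>(h-1)|\mathcal Y|/h$. Deleting $a$ lowers $f$ by the same amount $w(a)$ on all of $\mathcal A$ and $\mathcal Y\setminus\mathcal Y_a$, so induction applied to these two sets gives $z$. □

By (L1), this proves the transversal case of Proposition 2. If $\mathcal A$ or $\mathcal Y$ is empty, use the label $c$.

### Polymatroid inequalities and dualization

**Lemma 3.** *Let $\mathcal A\subseteq\mathcal X$, and let $d:\mathcal C\to\mathbb Z$ satisfy $d(0)=t\ge1$ and*
$$d(v)+d(v')\le d(u)\quad\text{whenever $v,v'\ge u$ and $v\vee v'$ is above a member of $\mathcal A$.}\tag{3}$$
*Then there are lists $\mathcal Z$ and $\mathcal U$ such that $|\mathcal Z|\le(nk+1)^{\log t}$, $d\le0$ on $\mathcal U$, and every $y\in\mathcal I(\mathcal X)$ has an $\mathcal A$-label in $\mathcal Z$ or is above a member of $\mathcal U$. Both lists can be built in $O((nk+1)^{1+\log t})$ steps, each using an evaluation of $d$ and polynomial time.*

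**Proof.** Grow a tree of vectors from the root $0$. A node $u$ with $d(u)\le0$ is a leaf and goes into $\mathcal U$. A node $u$ with $d(u)>0$ is *live*. It has one child for each pair $(x,j)$ with $x\in\mathcal A$ and $x_j>0$, chosen from
$$v=u\vee x_je_j\qquad\text{and}\qquad v'=u\vee(x-e_j).$$
If $d(v)\le d(u)/2$, the pair is of the *first kind* and the child is $v$. Otherwise it is of the *second kind* and the child is $v'$; since $v\vee v'\ge x$, condition (3) then gives $d(v')\le d(u)/2$. For each live node $u$, put into $\mathcal Z$ the vector $z$ with
$$z_j=\min\big(\{c_j\}\cup\{x_j-1\mid (x,j)\text{ is of the first kind at }u\}\big).$$

The value of $d$ at least halves at each step, so live nodes have depth at most $\log t$. Their number is therefore at most $\sum_{0\le s\le\log t}(nk)^s\le(nk+1)^{\log t}$. Each has at most $nk$ children, which gives the bound on the work.

Given $y\in\mathcal I(\mathcal X)$, take a deepest node $u\le y$. If $u\in\mathcal U$, we are done. Otherwise $u$ is live and none of its children is below $y$. Thus $y_j<x_j$ for every pair of the first kind, so $y\le z$. If $(x,j)$ with $x\in\mathcal A$ blocks $y$, then $v'\le y$, so this pair is of the first kind and $z_j\le x_j-1=y_j$. Hence $z$ is an $\mathcal A$-label of $y$. □

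For the polymatroid case of Proposition 2, take $d=t-f$. For $u,v,v'$ as in (3), submodularity and monotonicity give
$$f(v)+f(v')\ge f(v\vee v')+f(v\wedge v')\ge t+f(u),$$
so (3) holds. A vector that violates the inequality is above no member of $\mathcal U$, and therefore has a label in $\mathcal Z$. The pigeonhole principle completes the proof of Proposition 2.

**Proof of Proposition 1.** Call a vector *new* if it is above no member of $\mathcal X$ and below no member of $\mathcal Y$. From a new vector we obtain a member of $\mathcal I(\mathcal X)\setminus\mathcal Y$ by raising each coordinate in turn as far as $\mathcal X$ allows. If $\mathcal Y=\emptyset$, it suffices to try the vector $0$.

Otherwise apply Lemma 3 with $\mathcal A=\mathcal X$ and $d(u)=|\{y\in\mathcal Y\mid y\ge u\}|$. Condition (3) holds because no member of $\mathcal Y$ is above both $v$ and $v'$. By (L2), the only $\mathcal X$-label of a vector is the vector itself. So any $y\in\mathcal I(\mathcal X)\setminus\mathcal Y$ lies in $\mathcal Z$ or is above some $u\in\mathcal U$. In the first case $y$ is new, and in the second case $u$ is new. It therefore suffices to scan $\mathcal Z\cup\mathcal U$. □

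### Proofs of the theorems

**Proof of Theorem 2, with the bounds (2).** Expand $\phi$ into a conjunction of clauses by the distributive law. This mirrors the expansion of $P_\phi$ into monomials, so each clause $I\subseteq\{1,\dots,m\}$ is the set of variables of a monomial of $P_\phi$.

Fix a clause $I$, and let $\mathcal Y_I$ consist of the members of $\mathcal I(\mathcal X)$ that violate it. Let $\mathcal A_i$ consist of the members of $\mathcal X$ that satisfy inequality $i$. Every member of $\mathcal X$ satisfies the clause, so $\mathcal X=\bigcup_{i\in I}\mathcal A_i$.

Start with $\mathcal Y_I$. For each $i\in I$ in turn, use Proposition 2 to keep at least a $1/q_i$ fraction of the remaining vectors, all with a common $\mathcal A_i$-label $z^i$. By (L2), every vector left at the end equals $\bigwedge_{i\in I}z^i$. At most one is left, and so
$$|\mathcal Y_I|\le\prod_{i\in I}q_i.$$

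Every infeasible vector violates some clause. Since all $q_i\ge1$, the sum of these products over the distinct clauses is at most $P_\phi(q_1,\dots,q_m)$. It is also at most $(m\max_iq_i)^\Delta$, because there are at most $m^\Delta$ distinct clauses, each of size at most $\Delta$. □

**Proof of Theorem 1.** From a feasible vector we obtain a minimal one by lowering each coordinate in turn, using binary search. If $\mathcal X=\emptyset$, test $c$ and lower it if it is feasible.

Otherwise use Proposition 1 to list $\mathcal I(\mathcal X)$, one vector at a time. If a feasible vector appears, lower it. The result belongs to $\mathcal F_\phi\setminus\mathcal X$. If the list ends first, then every feasible vector is above a member of $\mathcal X$, so $\mathcal X=\mathcal F_\phi$.

By Theorem 2, at most $Q=(m\max_iq_i)^\Delta=K^{O(\Delta\log T)}$ infeasible vectors appear. Thus there are at most $Q+1$ calls, each taking time $(nk+1)^{O(\log(Q+2))}$. The total is $K^{O(\Delta\log K\log T)}$. □

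Using the faster dualization algorithm of [5] in place of Proposition 1 gives the running time obtained in [4].

### Two refinements

**The finer polymatroid bound.** Let $k\ge2$ and $\gamma=(\log k)/\kappa$. Then $k^{(\log t)/\kappa}=t^\gamma$, and the equation for $\kappa$ becomes
$$(2n)^{-1/\gamma}+(2nk)^{-1/\gamma}=1.$$
In Lemma 3, declare a pair to be of the first kind when $d(v)\le(2n)^{-1/\gamma}d(u)$. For a pair of the second kind, (3) then gives $d(v')\le(2nk)^{-1/\gamma}d(u)$. For each $j$, keep only one child of the first kind, with $x_j$ smallest. The argument about labels is unaffected.

We show by induction on $d(u)$ that the subtree at a live node $u$ has at most $D=d(u)^\gamma$ live nodes. This is clear if no child is live. Otherwise, a live child contributes at most $D/(2n)$ nodes if it is of the first kind, and at most $D/(2nk)$ if it is of the second kind.

If all live children are of the first kind, then $D\ge2n$, and the count is at most $1+D/2\le D$. In the remaining case $D\ge2nk$. Each $j$ gives at most $k$ children, at most one of them of the first kind, so the count is at most
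$$1+n\Big(\frac D{2n}+\frac{(k-1)D}{2nk}\Big)=1+D-\frac D{2k}\le D.$$
Hence $|\mathcal Z|\le t^\gamma$, and the last assertion of Theorem 2 follows as before. □

**Unbounded boxes.** By Dickson's lemma, every antichain in $\mathbb Z_+^n$ is finite. So some integer $B$ exceeds all coordinates in $\mathcal X$, in the sets $\mathcal H_i$, and in the minimal solutions of the individual inequalities. Replacing each infinite $c_j$ by $B$ does not change $\mathcal F_\phi$, whose members are joins of such solutions. Both theorems therefore carry over, with $B$ read as $\infty$ in $\mathcal I(\mathcal X)$.

For linear and transversal inequalities, a suitable $B$ is easily computed from the input. In general the algorithm need not know $B$. It treats $\infty$ as a symbol, tests feasibility as assumed in Section 1, and precedes each binary search by a doubling search. Some such assumption is necessary for polymatroid functions given by an oracle: finitely many evaluations at finite vectors cannot distinguish the zero function from one that becomes positive only far away.

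## 4 Applications

The applications in [4] follow from Theorem 1 as they do there. Mixing types allows some further ones.

**Reliability.** Let relay $j$ control a set $E_j$ of edges on a vertex set $R$, where $|R|\ge2$, and give it a rational capacity $a_j\ge0$. Consider the minimal sets of relays that connect $R$ or have total capacity at least $t$. The first condition is a polymatroid inequality with threshold $|R|-1$, and the second is linear. These sets can therefore be generated in incremental quasi-polynomial time, with the capacities written in binary.

**Data mining.** Consider the minimal item sets that are infrequent in a weighted binary database or span a given matroid of positive rank on the items. This is the disjunction of a transversal inequality and a polymatroid inequality with threshold at most $n$. Given a polynomial-time rank oracle, these sets too can be generated in incremental quasi-polynomial time.
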